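\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{hyperref}

\title{\textbf{Anticipation with Two Heads: A Topological Law for the Depth of Subgoal Recursion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\state}{\mathcal{S}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\maketitle

\begin{abstract}
Reinforcement Learning with Anticipation (RLA) plans with a network that maps a state and a goal to a waypoint, and it applies this network repeatedly to its own output. A network is continuous, whereas shortest paths jump when two routes tie. We ask how many continuous output heads an anticipation model needs, and whether recursion can replace them. On every closed Riemannian state space of dimension $n$, both answers are governed by one integer $\kappa$, which lies between Farber's topological complexity and $2n+1$. The regularized RLA loss can be made uniformly small if and only if there are at least $\kappa$ heads. Near-optimal behavior needs only two: with $k\ge2$ heads, the least sufficient recursion depth lies between $\lceil\log_k\kappa\rceil$ and $\lceil\log_k\kappa\rceil+8$. The upper bound holds on every compact polyhedral state space and uses no external memory or depth counter. Its working memory consists of the degenerate subgoals that the RLA loss penalizes. For a robot arm we also give explicit costs of having too few heads.
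\end{abstract}

\section{Introduction}

A long task becomes easier when an agent can name a useful place to go next. Reinforcement Learning with Anticipation (RLA), proposed by Yu \cite{yu}, builds an agent around this ability. An anticipation model $\phi$ receives the current state $s$ and a goal $g$ and returns a waypoint. Its loss asks the waypoint to make the triangle inequality of the value function tight, and two regularizers keep the waypoint away from $s$ and $g$. To act, the agent applies $\phi$ to its own output $J$ times and hands the result to a low-level policy for a fixed period.

The optimality proof for RLA is tabular. The algorithm, however, uses a deterministic network and differentiates the critic with respect to the waypoint. Its states therefore form a continuum, and $\phi$ is a continuous map. Even one revolving joint then causes trouble. As the goal passes the point opposite the current angle, the best waypoint jumps from one side to the other, and a continuous model must pass through bad answers on the way. A familiar remedy is to give the network several output heads and a gate that selects one \cite{guzman}. This leads to our question: \emph{how many heads does an anticipation model need, and can recursion take their place?}

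Topological robotics counts the continuous rules of a planner that returns a whole path at once \cite{farber,recio}. An arm with $n$ joints needs $n+1$ of them. We show that the RLA loss inherits an obstruction of this kind, although it asks for only one waypoint. The loss can be made uniformly small exactly when the number of heads reaches an invariant $\kappa$ of the environment, which we call its route complexity (Theorem~\ref{thm:loss}).

Our main result is that recursion removes this obstruction at logarithmic cost. Let $J^*(k)$ be the least depth at which models with $k\ge2$ heads can come arbitrarily close to optimal cost on all tasks at once. Theorem~\ref{thm:depth} gives
\begin{equation}\label{eq:law}
\lceil\log_k\kappa\rceil\;\le\;J^*(k)\;\le\;\lceil\log_k\kappa\rceil+8
\end{equation}
on each closed Riemannian manifold, for execution periods below the injectivity radius. The upper bound also covers polyhedral spaces with obstacles and corners. Two heads thus suffice in any dimension and for any topology.

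A logarithm would be unsurprising for a program with memory, which could search among $\kappa$ rules by bisection. The RLA recursion has no such memory. Every call uses the same heads, and only a subgoal passes from one call to the next. That subgoal must be a near-optimal waypoint, and the model cannot tell whether it is an intermediate result or a fresh goal. We solve these problems by writing the state of a search into tiny displacements of the subgoal, in such a way that the search recovers from any initial contents.

We next give the problem setting and the multi-head framework. The analysis follows, and we end with related work and conclusions.

\section{Preliminaries and Problem Setting}

We use a continuous version of the deterministic shortest-path setting of \cite{yu}. The critic is exact throughout, so that the limits we find do not come from value errors.

\subsection{Continuous goal-reaching environments}

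The agent moves at speed at most one in a metric space $(\state,d)$ and pays for elapsed time. Every state is a possible goal, and the optimal value is $V^*(s,g)=-d(s,g)$. The following assumption is in force everywhere.

\begin{assumption}[Polyhedral State Space]\label{ass:poly}
Any two states $s,g$ are joined by a path of length $d(s,g)$, and $\state$ is homeomorphic to a finite simplicial complex of dimension $n\ge1$.
\end{assumption}

Examples include compact connected Riemannian manifolds and polygonal mazes. Our running example is the \emph{$n$-joint arm}, whose joints revolve independently at unit speed. Here $\state=(\R/2L\Z)^n$ and $d(s,g)=\max_j|g_j-s_j|$, where $|\cdot|\in[0,L]$ is the distance to zero on the circle.

We identify $\state$ with a polyhedron in a Euclidean space with norm $\|\cdot\|$, and fix a retraction $R$ of an open neighborhood onto $\state$. We write $y_+=\max\{y,0\}$. The \emph{detour} of a waypoint $z$ is
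\[
\Delta(s,z,g)=d(s,z)+d(z,g)-d(s,g)\ge0 .
\]

\subsection{Routes and route complexity}

A \emph{$\delta$-route} from $s$ to $g$ is a path $\gamma:[0,1]\to\state$ with these endpoints such that, for all $t$,
\begin{equation}\label{eq:route}
d(s,\gamma(t))\le t\,d(s,g)+\delta,\qquad d(\gamma(t),g)\le(1-t)\,d(s,g)+\delta .
\end{equation}
Let $\kappa_\delta$ be the least size of an open cover of $\state\times\state$ such that a $\delta$-route can be chosen continuously on each member. The \emph{route complexity} is $\kappa=\sup_{\delta>0}\kappa_\delta$.

Dropping condition \eqref{eq:route} gives Farber's topological complexity $\TC(\state)$, in its unreduced form. It equals $n+1$ for the $n$-torus and $5$ for a closed orientable surface of genus at least two \cite{farber}. Its standard dimension bound carries over to $\kappa$.

\begin{lemma}[Range of the Route Complexity]\label{lem:range}
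We have $\TC(\state)\le\kappa_\delta\le\kappa\le2n+1$ for all $\delta>0$, and $\kappa_\delta=\kappa$ for all small $\delta$. For the $n$-joint arm, $\kappa_\delta=n+1$ for all $\delta>0$.
\end{lemma}

\begin{proof}
The first two inequalities hold by definition. Fix a constant-speed shortest path $\gamma_0$ from $s_0$ to $g_0$. For $(s,g)$ in a small neighborhood of $(s_0,g_0)$, the path
\[
t\mapsto R\big(\gamma_0(t)+(1-t)(s-s_0)+t(g-g_0)\big)
\]
is a $\delta$-route. Triangulate $\state\times\state$ so finely that each open vertex star lies in one such neighborhood, and pass to the barycentric subdivision. For each $j\in\{0,\dots,2n\}$, the open stars of the barycenters of the $j$-simplices are pairwise disjoint, and each lies in an original vertex star. Their union therefore carries a continuous choice of $\delta$-routes. These $2n+1$ unions cover $\state\times\state$.

The integer $\kappa_\delta$ is bounded and nonincreasing in $\delta$, so it equals $\kappa$ for small $\delta$. On the arm, apply the same argument in dimension $n$ to routes from $0$ to $g-s$, and translate them by $s$.
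\end{proof}

\section{Framework of Multi-Head Anticipation}

We keep the inference loop and the loss of RLA and allow the model several heads. One head gives the original architecture.

\subsection{Anticipation model}

A \emph{$k$-head model} consists of continuous heads $\phi_1,\dots,\phi_k:\state\times\state\to\state$ and continuous scores $q_1,\dots,q_k:\state\times\state\to\R$. On input $(s,x)$, the gate selects a head of least score. For a word $w$ over $[k]=\{1,\dots,k\}$, let $\phi_w(s,x)$ be the result of applying the heads named by $w$ in order, with $s$ held fixed. The empty word returns $x$.

Our constructions work however ties between scores are broken. Our lower bounds concern all words at once, so they also hold for randomized and history-dependent gates.

\subsection{Inference procedure: recursive planning and acting}

The agent follows Algorithm~\ref{alg:infer}, with recursion depth $J\ge1$ and blocks of duration $K>0$. Let $f(s,z)$ be the state in which the low-level policy ends a block when it starts at $s$ with subgoal $z$. The speed limit gives $d(s,f(s,z))\le K$.

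\begin{algorithm}[H]
\caption{RLA inference with $k$ heads}\label{alg:infer}
\begin{algorithmic}[1]
\While{the goal $g$ has not been visited}
    \State $x\leftarrow g$
    \For{$J$ calls}
        \State Select $i$ minimizing $q_i(s,x)$ and set $x\leftarrow\phi_i(s,x)$.
    \EndFor
    \State Run the low-level policy toward $x$ for time $K$, so that $s\leftarrow f(s,x)$.
\EndWhile
\end{algorithmic}
\end{algorithm}

The low-level policy is \emph{reliable} if, whenever $d(s,z)\le K$, it reaches $z$ at time $d(s,z)$ and stays there. It is \emph{continuous} if $f$ is continuous. Our upper bounds use only reliability, and our lower bounds use only continuity.

Let $C(s,g)$ be the time of the first visit to $g$. The \emph{excess cost} of a model is the supremum of $C(s,g)-d(s,g)$ over all tasks and all ways of breaking ties. We define $J^*(k)$ as the least $J$ for which $k$-head models have arbitrarily small excess cost.

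\subsection{Training objective}

With the exact critic, weight $\lambda>0$ and margins $c_1,c_2>0$, the RLA loss of a waypoint $z$ is
\begin{equation}\label{eq:loss}
\loss(s,z,g)=\Delta(s,z,g)+\lambda\big(c_1-d(s,z)\big)_++\lambda\big(c_2-d(z,g)\big)_+ .
\end{equation}
A pair is \emph{far} if $d(s,g)\ge c_1+c_2$. These are exactly the pairs that have a waypoint of zero loss. The best uniform loss with $k$ heads is
\[
\ell^*(k)=\inf_{\phi_1,\dots,\phi_k}\ \sup_{(s,g)\text{ far}}\ \min_{i\in[k]}\loss\big(s,\phi_i(s,g),g\big).
\]

\section{Theoretical Analysis}

We first determine how many heads the loss requires. We then prove the depth law \eqref{eq:law}, and finally compute explicit bounds for the arm.

\subsection{Heads required by the loss}

The lower bounds need an interior waypoint to identify the route on which it lies.

\begin{assumption}[Waypoints Determine Routes]\label{ass:reg}
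There are a number $0<\iota\le\diam\state$, an open set $\Omega\subset\state\times\state$, and a continuous choice of constant-speed shortest paths $[x,y]:[0,1]\to\state$ for $(x,y)\in\Omega$, with two properties.
\begin{enumerate}
\item \textbf{Short tasks:} If $d(x,y)<\iota$, then $(x,y)\in\Omega$.
\item \textbf{Interior waypoints:} If $\Delta(s,z,g)=0$ and $z\notin\{s,g\}$, then $(s,z),(z,g)\in\Omega$.
\end{enumerate}
\end{assumption}

Every closed connected Riemannian manifold satisfies this assumption. One takes $\iota$ to be the injectivity radius and $\Omega$ to be the set of pairs $(x,y)$ with $y$ outside the cut locus of $x$ \cite[Chapter 13]{docarmo}. The arm satisfies it with $\iota=L$, $\Omega=\{d<L\}$ and straight paths.

When $K<\iota$, a low-level policy can be both reliable and continuous. It moves along $[s,z]$ through a distance that equals $d(s,z)$ up to $K$ and then decreases continuously to zero before $d(s,z)$ reaches $\iota$.

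\begin{theorem}[Head Threshold of the RLA Loss]\label{thm:loss}
If $k\ge\kappa$, then $\ell^*(k)=0$. Under Assumption~\ref{ass:reg} with $c_1+c_2<\iota$, the converse also holds.
\end{theorem}

The proof uses two lemmas, which turn routes into waypoints and waypoints into routes. For a target distance $r>0$, put
\[
e(s,x)=\big(d(s,x)-r\big)_+ .
\]
We say that replacing a subgoal $x$ by $z$ is \emph{$\delta$-safe} at $s$ if
\begin{equation}\label{eq:safe}
\Delta(s,z,x)\le2\delta\qquad\text{and}\qquad e(s,z)+d(z,x)\le e(s,x)+2\delta .
\end{equation}
By the triangle inequality, any replacement with $d(z,x)\le\delta$ is $\delta$-safe.

\begin{lemma}[From Routes to Waypoints]\label{lem:slide}
Let $r,\delta>0$, and let $v$ range over a finite set of at least $\kappa$ labels. There are continuous maps $\rho_v:\state\times\state\to[0,1]$ with $\max_v\rho_v\equiv1$ and $\sigma_v:\state\times\state\times[0,1]\to\state$ such that $z=\sigma_v(s,x,\theta)$ has the following properties.
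\begin{enumerate}
\item Replacing $x$ by $z$ is $\delta$-safe at $s$.
\item If $\theta=0$ or $d(s,x)\le r$, then $z=x$.
\item If $\theta=1$ and $\rho_v(s,x)\ge1/4$, then $e(s,z)\le\delta$ and $d(z,x)\le e(s,x)+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cover $\state\times\state$ by open sets $U_v$ with continuous $\delta$-routes $\gamma_v$, repeating sets if necessary. Obtain $\rho_v$ by dividing a partition of unity with closed supports in the $U_v$ by its pointwise maximum. With $d=d(s,x)$, put
\[
\tau=1-\theta\,\min\{1,4\rho_v(s,x)\}\Big(1-\frac{r}{\max\{r,d\}}\Big).
\]
Let $z=\gamma_v(s,x)(\tau)$ on $U_v$, and let $z=x$ outside the support of $\rho_v$. On the overlap of these two open sets we have $\tau=1$, so $\sigma_v$ is well defined and continuous.

All three properties are immediate when $\tau=1$. Otherwise $\theta>0$, $d>r$ and $\tau d\ge r$. Adding the inequalities \eqref{eq:route} bounds the detour by $2\delta$. They also give
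\[
e(s,z)\le\tau d-r+\delta,\qquad d(z,x)\le(1-\tau)d+\delta .
\]
The sum of these two bounds completes property 1. Their special case $\tau d=r$ is property 3.
\end{proof}

\begin{lemma}[From Waypoints to Routes]\label{lem:routes}
Suppose Assumption~\ref{ass:reg} holds, and let $0<a<\iota$. Consider continuous maps $z_1,\dots,z_m:\state\times\state\to\state$, and abbreviate $z_i=z_i(s,g)$.
\begin{enumerate}
\item Let $0<\delta<\iota-a$. If each pair with $d(s,g)\ge a$ has an index $i$ with $\Delta(s,z_i,g)<\delta$ and $(s,z_i),(z_i,g)\in\Omega$, then $m\ge\kappa_\delta$.
\item For each $c>0$ there is $\delta>0$, depending only on $a$, $c$ and the environment, with the following property. If $m<\kappa$, then there is a pair with $d(s,g)\ge a$ at which every $z_i$ satisfies
\[
\Delta(s,z_i,g)\ge\delta\quad\text{or}\quad d(s,z_i)<c\quad\text{or}\quad d(z_i,g)<c .
\]
\end{enumerate}
\end{lemma}

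\begin{proof}
For part 1, let $W_i$ be the open set of pairs at which $\Delta(s,z_i,g)<\delta$ and $(s,z_i),(z_i,g)\in\Omega$. The open sets $U_i=W_i\cup\{d<a\}$ cover $\state\times\state$. Put $b=\iota-\delta>a$, and choose a continuous $\beta:\R\to[0,1]$ that equals $0$ up to $a$ and $1$ from $b$ on. Define
\[
y=[s,z_i]\big(\beta(d(s,g))\big)\ \text{ on }W_i,\qquad y=s\ \text{ on }\{d<a\}.
\]
The definitions agree on the overlap, so $y$ is continuous on $U_i$. Moving a waypoint toward $s$ along a shortest path does not increase its detour, so $\Delta(s,y,g)<\delta$.

Both $(s,y)$ and $(y,g)$ lie in $\Omega$. Indeed, if $d(s,g)\ge b$, then $y=z_i$, and otherwise $d(s,y)+d(y,g)<b+\delta=\iota$. Traverse $[s,y]$ and then $[y,g]$ at constant speed. This path depends continuously on $(s,g)\in U_i$, including where a piece shrinks to a point. Its length is below $d(s,g)+\delta$, so it is a $\delta$-route. Hence $m\ge\kappa_\delta$.

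For part 2, consider the triples with $d(s,z)\ge c$ and $d(z,g)\ge c$ for which $(s,z)$ or $(z,g)$ lies outside $\Omega$. They form a compact set, on which $\Delta>0$ by Assumption~\ref{ass:reg}(2). Choose $\delta<\iota-a$ so small that $\Delta\ge\delta$ on this set and $\kappa_\delta=\kappa$. If the asserted pair did not exist, part 1 would give $m\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $k\ge\kappa$. Apply Lemma~\ref{lem:slide} with $r=c_1$, and use the heads $\sigma_v(\cdot,\cdot,1)$. At a far pair, a head with $\rho_v=1$ returns $z$ with
\[
d(s,z)\le c_1+\delta,\qquad d(z,g)\le d(s,g)-c_1+\delta .
\]
The triangle inequality gives $d(s,z)\ge c_1-\delta$ and $d(z,g)\ge c_2-\delta$. The loss is thus at most $2(1+\lambda)\delta$, and $\delta$ is arbitrary.

Now let $k<\kappa$. Apply Lemma~\ref{lem:routes}(2) with $a=c_1+c_2$ and $c=\min\{c_1,c_2\}/2$. Every model has a far pair at which each head has loss at least $\min\{\delta,\lambda c\}>0$.
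\end{proof}

\subsection{Trading heads for recursion depth}

We now judge a model by the behavior of the agent. Far fewer heads are needed.

\begin{theorem}[Depth Law]\label{thm:depth}
\leavevmode
\begin{enumerate}
\item Let the low-level policy be reliable, and let $k\ge2$ and $J\ge\lceil\log_k\kappa\rceil+8$. For every $\epsilon>0$, some $k$-head model has excess cost at most $\epsilon$. Moreover, each of its heads has detour at most $\epsilon$ on every pair.
\item Suppose Assumption~\ref{ass:reg} holds, $K<\iota$, and the low-level policy is continuous. There is $\epsilon_0>0$, depending only on $K$ and the environment, such that every $k$-head model with $k^J<\kappa$ has excess cost at least $\epsilon_0$.
\end{enumerate}
In particular, \eqref{eq:law} holds under Assumption~\ref{ass:reg} for every reliable, continuous low-level policy with $K<\iota$.
\end{theorem}

The construction rests on two lemmas. The first equips every subgoal with a one-dimensional memory that can be rewritten by arbitrarily small moves. It also brings an arbitrary goal to a readable position in two calls.

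\begin{lemma}[Memory in a Subgoal]\label{lem:memory}
Let $G\subset[1/4,3/4]$ be a nonempty finite union of disjoint closed intervals, and let $k\ge2$. Let $T_1,\dots,T_k:\state\times\state\times G\to[1/4,3/4]$ be continuous, with $T_2(s,x,y)\in G$ whenever $y$ is an endpoint of an interval of $G$.

For every $\mu>0$, there are continuous maps $F:\state\to\R$ and $h_1,\dots,h_k:\state\times\state\to\state$ with $\|h_i(s,x)-x\|\le\mu$ and the following properties. Put
\[
\mem(x)=F(x)-\lfloor F(x)\rfloor,\qquad Y=\{x:\mem(x)\in G\}.
\]
\begin{enumerate}
\item For $x\in Y$, we have $\mem(h_i(s,x))=T_i(s,x,\mem(x))$. If this value equals $\mem(x)$, then $h_i(s,x)=x$.
\item For every $(s,x)$, some word $w$ of length at most two has $h_w(s,x)\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Writing.} Take a fine subdivision of $\state$, with vertices $p_1,\dots,p_N$. Let $x_1,\dots,x_N$ be the barycentric coordinates of $x$, and put $F(x)=\sum_j jx_j$. Let $\underline x$ and $\overline x$ be the least and greatest indices with $x_j>0$.

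For $\theta\in\R$, let $x^\theta$ have coordinates proportional to $x_j\exp(\theta j)$. It lies in the same open simplex as $x$. If $x$ is not a vertex, then $F(x^\theta)$ increases strictly from $\underline x$ to $\overline x$, because its derivative is the variance of the index under $x^\theta$. For $\underline x<y<\overline x$, let $W(x,y)$ be the unique point of this curve with $F=y$. The domain of $W$ is open, and strict monotonicity makes $W$ continuous.

If $F(x)\notin\Z$, then $\underline x\le\lfloor F(x)\rfloor$ and $\overline x\ge\lfloor F(x)\rfloor+1$. For $0<y<1$ we may therefore define
\[
x[y]=W\big(x,\lfloor F(x)\rfloor+y\big).
\]
This point has memory $y$, and $x[\mem(x)]=x$.

\textbf{Regions.} Fix $o\in G$. Choose $0<\eta\le1/16$ so that the closed $\eta$-neighborhoods of the components of $(G+\Z)\cup\Z$ are pairwise disjoint. The closed sets
\begin{gather*}
A=\{x:\dist(F(x),G+\Z)\le\eta\},\qquad Z_j=\{x:|F(x)-j|\le\eta\}\quad(1\le j\le N),\\
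B=\{x:\dist(F(x),(G+\Z)\cup\Z)\ge\eta\}
\end{gather*}
cover $\state$. The sets $A,Z_1,\dots,Z_N$ are pairwise disjoint, and $Y\subset A\setminus B$. For each $j$, fix a point $p_j'\in Y$ on an edge at $p_j$. It exists because $\state$ is connected and $F$ varies by at least one along an edge.

\textbf{Partial definitions.} On $Y$, put $h_i(s,x)=x[T_i(s,x,\mem(x))]$ for every $i$. This gives property 1. Extend the second map by
\[
h_2(s,x)=
\begin{cases}
x[T_2(s,x,\bar y)] & \text{if } x\in A,\text{ where $\bar y$ is the point of $G$ nearest to $\mem(x)$},\\
W(x,j+o) & \text{if } x\in Z_j\text{ and }x_j\le1/2,\\
p_j' & \text{if } x\in Z_j\text{ and }x_j\ge3/4 .
\end{cases}
\]
The middle value is defined: $\overline x\le j$ would force $F(x)\le j-1/2$, and $\underline x\ge j$ would force $F(x)\ge j+1/2$. The cases concern disjoint closed sets, so $h_2$ is continuous on their union. Extend the first map by
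\[
h_1(s,x)=
\begin{cases}
x[o] & \text{if } x\in B,\\
(1-t)\,p_j+t\,x[o] & \text{if } x\in Z_j\text{ and }x_j\ge1/2,\text{ where }t=|F(x)-j|/\eta .
\end{cases}
\]
The convex combination lies in the smallest closed simplex containing $x$. At $t=0$ it means $p_j$, and it is continuous there because $x[o]$ is bounded. The two cases overlap only where $t=1$, and they agree there.

\textbf{Reaching $Y$.} The map $h_2$ sends $A\setminus Y$ into $Y$, by the hypothesis on endpoints. It also sends into $Y$ the points of $Z_j$ with $x_j\le1/2$ or $x_j\ge3/4$. The map $h_1$ sends $B$ into $Y$.

The only remaining points lie in some $Z_j$ and have $1/2<x_j<3/4$. For such a point, $x'=h_1(s,x)$ satisfies
\[
t/4\le|F(x')-j|\le3t/4 .
\]
Thus $x'$ lies in no $Z_{j'}$ with $j'\ne j$. If it lies in $Z_j$, then $t\le4\eta\le1/4$, and so $x'_j\ge1-t\ge3/4$. In either case $x'$ lies in $Y$ or in one of the regions already treated. This proves property 2.

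\textbf{Extension.} Each $h_i$ has been defined on a closed set, with displacement $h_i(s,x)-x$ of norm at most twice the mesh. By Tietze's theorem, the displacement extends to a continuous map $\xi_i$ on $\state\times\state$ with the same bound. Put $h_i(s,x)=R(x+\xi_i(s,x))$. This keeps all prescribed values. For a fine enough mesh, it is defined everywhere and lies within $\mu$ of $x$.
\end{proof}

The second lemma runs a search for a usable route in this memory. A continuous head cannot switch abruptly from searching to reporting, so there must be inputs on which its output is useless. On those inputs, head 1 amplifies the evidence already found and carries the search past the gap.

\begin{lemma}[Search from an Arbitrary Subgoal]\label{lem:search}
Let $k\ge2$, $D=\lceil\log_k\kappa\rceil$ and $0<\delta<r$. There are continuous heads $\phi_1,\dots,\phi_k$ with the following properties for all $(s,x)$.
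\begin{enumerate}
\item Replacing $x$ by any $\phi_i(s,x)$ is $\delta$-safe at $s$.
\item If $d(s,x)\le r-\delta$, then $\phi_i(s,x)=x$ for all $i$.
\item Some word $w$ of length at most $D+8$ has $e(s,\phi_w(s,x))\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:slide} with the words in $[k]^D$ as labels, and put
\[
\chi_v=2\min\{1,(4\rho_v-2)_+\}.
\]
Thus $\chi_v=0$ where $\rho_v\le1/2$, and $\chi_v=2$ where $\rho_v\ge3/4$. For $u\in[k]^D$, let $u\cdot i$ consist of the last $D$ letters of $ui$.

\textbf{Memory contents.} Let $G$ consist of the following disjoint intervals, each with an affine parameter. For each $u,v\in[k]^D$ there is a \emph{search interval}, with points $(u,v,t)$ for $0\le t\le2$. Here $u$ holds the most recent letters, $v$ is a candidate label, and $t$ is the evidence for $v$. For each $v$ there is an \emph{exit interval}, with points $\langle v,t\rangle$ for $-1\le t\le1$. Fix a label $u_0$, and define the updates by
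\[
\begin{array}{l|l|l}
\text{memory} & T_1 & T_i\quad(i\ge2)\\ \hline
(u,v,t),\ 0\le t\le1 & (u\cdot1,\ v,\ 2t) & (u\cdot i,\ u,\ \chi_u(s,x))\\
(u,v,t),\ 1<t<2 & (u\cdot1,\ v,\ 2) & \text{interpolated}\\
(u,v,2) & (u\cdot1,\ v,\ 2) & \langle v,0\rangle\\
\langle v,t\rangle & (u_0,u_0,0) & \langle v,t\rangle
\end{array}
\]
The interpolated entry is the real number that is affine in $t$ and matches the entries at $t=1$ and $t=2$. These maps meet the hypotheses of Lemma~\ref{lem:memory}.

\textbf{Heads.} By uniform continuity, choose $0<\delta'\le\delta$ so that no $\rho_v(s,x)$ changes by more than $1/8$ when $x$ moves by at most $(D+8)\delta'$. Choose $\mu$ so that $R(x+\xi)$ is defined and $d(R(x+\xi),x)\le\delta'$ whenever $\|\xi\|\le\mu$. Take $F$ and $h_i$ from Lemma~\ref{lem:memory}. Let $\beta:\R\to[0,1]$ be continuous, equal to $0$ up to $r-\delta$ and equal to $1$ from $r$ on. Define
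\[
\phi_i(s,x)=R\big(x+\beta(d(s,x))\,(h_i(s,x)-x)\big),
\]
with one exception:
\begin{equation}\label{eq:exit}
\phi_2(s,x)=\sigma_v(s,x,1-|t|)\qquad\text{if }\mem(x)=\langle v,t\rangle .
\end{equation}
On the boundary of the exceptional region we have $|t|=1$. Both formulas give $x$ there, by Lemmas~\ref{lem:slide}(2) and~\ref{lem:memory}(1), so the heads are continuous. Each output is either within $\delta'$ of $x$ or a value of some $\sigma_v$. This gives property 1, and property 2 follows from the choice of $\beta$ and Lemma~\ref{lem:slide}(2).

\textbf{A successful word.} Fix an input $(s,x^0)$. If the current subgoal ever comes within distance $r$ of $s$, then $e=0$ and we stop. We may therefore assume $\beta=1$ throughout. We will use \eqref{eq:exit} only in the last call, so every earlier subgoal lies within $(D+8)\delta'$ of $x^0$.

Call a label $v$ \emph{valid} if $\rho_v(s,x^0)\ge3/8$, and fix $v^*$ with $\rho_{v^*}(s,x^0)=1$. At the input of every call, the choice of $\delta'$ gives
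\[
\chi_v>0\ \Rightarrow\ v\text{ is valid},\qquad v\text{ is valid}\ \Rightarrow\ \rho_v\ge1/4,\qquad \chi_{v^*}=2 .
\]
Call a memory $(u,v,t)$ \emph{sound} if $t=0$ or $v$ is valid. The word has four stages.
\begin{enumerate}
\item \textbf{Reach $Y$.} This takes at most two calls by Lemma~\ref{lem:memory}(2). We stop at the first visit.
\item \textbf{Reach a sound memory.} From an exit interval, use the letter $1$. From $(u,v,t)$ with $t\le1$, use the letter $2$. From $(u,v,t)$ with $t>1$, use $1,2,1$, which ends at $(u_0,u_0,0)$. This takes at most three calls.
\item \textbf{Reach a sound memory with $t=2$.} Feed in the $D$ letters of $v^*$, stopping as soon as $t>1$. While $t\le1$, each letter is shifted into $u$ and preserves soundness. If $t>1$ occurs, one further letter $1$ gives $t=2$. Otherwise we finish with $u=v^*$, and the letter $2$ gives $(v^*\cdot2,v^*,2)$. This takes at most $D+1$ calls.
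\item \textbf{Exit.} The letter $2$ gives the memory $\langle v,0\rangle$ with $v$ valid. A second letter $2$ returns $z=\sigma_v(s,x,1)$, and $e(s,z)\le\delta$ by Lemma~\ref{lem:slide}(3).
\end{enumerate}
The total is at most $2+3+(D+1)+2=D+8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
For part 1, let $0<\delta\le K/(16J)$ and $r=K-5J\delta$, and take the heads of Lemma~\ref{lem:search}. We must still build a gate that finds a successful word without memory. Define
\[
\Phi(s,x)=\inf_w\big\{e(s,\phi_w(s,x))+2\delta|w|\big\},
\]
where $w$ ranges over all finite words. Lemma~\ref{lem:search}(3) gives $\Phi\le(2J+1)\delta$. Words longer than $J$ therefore do not affect the infimum, and $\Phi$ is continuous. Splitting off the first letter gives
\begin{equation}\label{eq:bellman}
\Phi(s,x)=\min\Big\{e(s,x),\ 2\delta+\min_i\Phi\big(s,\phi_i(s,x)\big)\Big\}.
\end{equation}
We use the scores $q_i(s,x)=\Phi(s,\phi_i(s,x))$.

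Let $g=x^0,x^1,\dots,x^J$ be the subgoals computed in one block. By \eqref{eq:bellman}, $\Phi$ falls by $2\delta$ at each call until the first index $j$ with $\Phi(s,x^j)=e(s,x^j)$. Such an index $j\le J$ exists. Indeed, after $J$ falls we would have $\Phi\le\delta$, a value that only the empty word can attain. Hence $e(s,x^j)\le(2J+1)\delta$. By \eqref{eq:safe}, each later call raises $e$ by at most $2\delta$. It follows that $e(s,x^J)\le5J\delta$, that is, $d(s,x^J)\le K$. The low-level policy therefore reaches $x^J$.

Summing the second inequality of \eqref{eq:safe} over the $J$ calls gives $d(x^J,g)\le e(s,g)+2J\delta$. If $d(s,g)>r-\delta$, then $e(s,g)\le d(s,g)-r+\delta$, and so
\[
d(x^J,g)\le d(s,g)-(K-8J\delta).
\]
Each such block gains at least $K/2$ in distance and wastes at most $8J\delta$ in time. Once $d(s,g)\le r-\delta$, every call returns $g$, and the agent finishes optimally. The excess cost is thus at most $16J\delta\diam(\state)/K$, and all detours are at most $2\delta$. Taking $\delta$ small proves part 1.

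For part 2, fix $K<a<\iota$ and $c=\min\{K/2,a-K\}$. The first block ends at one of the points
\[
z_w(s,g)=f\big(s,\phi_w(s,g)\big),\qquad w\in[k]^J .
\]
These are fewer than $\kappa$ continuous maps, so Lemma~\ref{lem:routes}(2) supplies a number $\delta$ and a pair with $d(s,g)\ge a$. The goal cannot be visited in the first block, and $d(z_w,g)\ge a-K\ge c$. Hence every $w$ has $\Delta(s,z_w,g)\ge\delta$ or $d(s,z_w)<K/2$. Whichever word the gate selects,
\[
C(s,g)-d(s,g)\ \ge\ K+d(z_w,g)-d(s,g)\ =\ \Delta(s,z_w,g)+\big(K-d(s,z_w)\big)\ \ge\ \min\{\delta,K/2\}.
\]
We take the right side as $\epsilon_0$.
\end{proof}

\subsection{Explicit bounds for a robot arm}

The positive constants above come from compactness. On the arm we can give explicit bounds, which show that the losses are substantial.

\begin{assumption}[Arm Parameters]\label{ass:arm}
The environment is the $n$-joint arm, the margins are $c_1=c_2=c<L/3$, the weight satisfies $\lambda\le1$, and the low-level policy is continuous.
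\end{assumption}

The degenerate model $\phi(s,g)=s$ has loss exactly $\lambda c$ on every far pair. We say that a model \emph{fails} at a pair if the pair is far and every head has loss above $\lambda c/2$. Let $P(k,\Lambda)$ be the infimum of the failure probability on a uniformly random pair, over models whose $k$ heads are $\Lambda$-Lipschitz in the goal.

\begin{theorem}[Cost of Too Few Heads]\label{thm:arm}
Under Assumption~\ref{ass:arm}, the following hold.
\begin{enumerate}
\item We have $\ell^*(k)=\lambda c$ for $1\le k\le n$, and $\ell^*(k)=0$ for $k\ge n+1$.
\item If $M\ge1$ is an integer with $k^{JM}\le n$ and $MK<L$, then every $k$-head model has excess cost at least $MK$.
\item If $1\le k<n$ and $\Lambda\ge4kL/(\lambda c)$, then
\[
\frac13\Big(\frac{c}{6L\Lambda}\Big)^k\ \le\ P(k,\Lambda)\ \le\ \Big(\frac{n}{2\Lambda}\Big)^k .
\]
\end{enumerate}
\end{theorem}

Thus $n$ heads are no better in uniform loss than never moving, while one more head brings the infimum to zero. The proof uses an elementary estimate.

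\begin{lemma}[Small Loss Shortens Both Parts]\label{lem:short}
Under Assumption~\ref{ass:arm}, all states $s,z,g$ satisfy
\[
\max\{d(s,z),d(z,g)\}\le L-c+\loss(s,z,g)/\lambda .
\]
\end{lemma}

\begin{proof}
Since $\lambda\le1$, we have $\loss/\lambda\ge\Delta+c-d(s,z)=d(z,g)-d(s,g)+c\ge d(z,g)-L+c$. The bound on $d(s,z)$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arm}]
\textbf{Part 1.} The degenerate model gives $\ell^*(k)\le\lambda c$. Suppose that each far pair has a head with loss below $\lambda c$. Its waypoint has detour below $c$, and $(s,z),(z,g)\in\Omega$ by Lemma~\ref{lem:short}. Lemma~\ref{lem:routes}(1), with $a=2c$ and $\delta=c$, gives $k\ge\kappa_c=n+1$. The case $k\ge n+1$ follows from Theorem~\ref{thm:loss}.

\textbf{Part 2.} Fix $g=0$, and let the agent run for $M$ blocks without terminating. For a fixed choice of heads, a block is a continuous map that moves each state by at most $K<L$. Its displacement therefore lifts continuously to $[-K,K]^n$. So for each $w\in[k]^{JM}$, the state after $M$ blocks is $s+\xi_w(s)$, where $\xi_w:\state\to[-MK,MK]^n$ is continuous.

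Assign a word $w(j)$ to each coordinate $j$ so that every word is used. By Brouwer's theorem, the self-map
\[
s\mapsto\big(L-\xi_{w(j)}(s)_j\big)_{j=1}^n
\]
of the cube $[L-MK,L+MK]^n$ has a fixed point. From this start, every word leaves some coordinate equal to $L$ at time $MK$. The agent is then at distance $L$ from the goal. Since $MK<L$, it cannot have visited the goal earlier. Hence $C(s,0)\ge MK+L\ge MK+d(s,0)$.

\textbf{Part 3, lower bound.} Fix $s$, and translate so that $s=0$. Let $\pi$ be the circle map that collapses $\{|y|\le L-c/2\}$ to zero and stretches the remaining arc once around the circle, preserving orientation. It is homotopic to the identity and $(2L/c)$-Lipschitz. For $j\le k$, let $\zeta_j(g)$ be the $j$th coordinate of $\phi_j(0,g)$, and put
\[
H_j(g)=\pi\big(\zeta_j(g)\big)+\pi\big(g_j-\zeta_j(g)\big).
\]
This map is homotopic to $g\mapsto g_j$. Its Lipschitz constant is at most $(2L/c)(2\Lambda+1)\le6L\Lambda/c$. By Lemma~\ref{lem:short}, it vanishes wherever head $j$ has loss at most $\lambda c/2$.

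Fix $g_{k+1},\dots,g_n$ with $|g_n|\ge2c$, so that all pairs in the resulting slice are far. On this slice, $H=(H_1,\dots,H_k)$ is a self-map of the $k$-torus of degree one, and hence is onto. Goals at which the model does not fail are mapped into the null set where some coordinate is zero. The image of the failure set therefore has full measure. Since $H$ expands measure by at most $(6L\Lambda/c)^k$, failures occupy at least a fraction $(c/(6L\Lambda))^k$ of the slice. Such slices have probability $1-2c/L>1/3$.

\textbf{Part 3, upper bound.} Put $\omega=L/\Lambda$, and consider the disjoint arcs $I_j=(L+(j-1)\omega,\,L+j\omega)$ for $j\le k$. For $y\notin I_j$, let $\psi_j(y)$ be the real representative of $y$ in $[-L+j\omega,\,L+(j-1)\omega]$. Interpolate $\psi_j$ linearly across $I_j$. Applying $\psi_j$ to each coordinate, define
\[
\phi_j(s,g)=s+\tfrac12\psi_j(g-s).
\]
This head is $\Lambda$-Lipschitz in $g$.

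Suppose that $(s,g)$ is far and that no coordinate of $g-s$ lies in $I_j$. Then $\psi_j(g-s)$ represents $g-s$, and its maximum norm $\nu$ satisfies $d(s,g)\le\nu\le d(s,g)+2k\omega\le2L$. The waypoint is at distance $\nu/2\ge c$ from both endpoints, so its loss is at most $2k\omega\le\lambda c/2$. A failure thus requires each of the $k$ disjoint arcs to contain a coordinate of $g-s$. This has probability at most $n^k(\omega/(2L))^k=(n/(2\Lambda))^k$.
\end{proof}

\subsection{Discussion}

Theorems~\ref{thm:loss} and~\ref{thm:depth} separate the training objective from the behavior it is meant to produce. Under Assumption~\ref{ass:reg}, an agent with $2\le k<\kappa$ heads can be almost optimal on every task, with almost no detour, while its uniform regularized loss stays bounded away from zero. The regularizers account for the difference. All calls in a successful word except the last return a point very close to their input, which \eqref{eq:loss} treats as degenerate.

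Some degeneracy is unavoidable. Fix any distance $c>0$. By Lemma~\ref{lem:routes}(2), a model with fewer than $\kappa$ heads and small enough detours has a far pair at which every head answers within $c$ of an endpoint. The depth $J$ accordingly has a second role, besides bringing the subgoal closer. It supplies the discrete decisions needed to choose among routes. The depth required for this is at most $\lceil\log_k(2n+1)\rceil+8$, however long the horizon.

Our results concern what continuous models can represent. The lower bounds apply to networks of every size. The construction does not bound the size or Lipschitz constant of its heads, needs precise arithmetic during the recursion, and is not claimed to be found by gradient descent. The obstruction is also a worst-case one: by Theorem~\ref{thm:arm}(3), steep heads on the arm can confine their failures to a fraction of order $\Lambda^{-k}$ of the tasks. Finally, mazes with corners need not satisfy Assumption~\ref{ass:reg}, so only our upper bounds are asserted for them.

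\section{Related Work}

\subsection{Recursive subgoal generation}

The loss \eqref{eq:loss} and the inference loop are due to Yu \cite{yu}. That paper proves optimality for finite state spaces and gives cost bounds conditional on small errors. Our results do not contradict those statements. Recursive prediction of intermediate states also underlies sub-goal trees \cite{jurgenson} and recent coarse-to-fine planners \cite{ke}. Kasaura \cite{kasaura} proves the soundness of a midpoint learner when the limiting predictor is continuous, and remarks that a continuous midpoint map need not exist globally. Bao et al.\ \cite{bao} study mode averaging in subgoal selection. Predictors trained through the best of several outputs appear in multiple choice learning \cite{guzman}. To our knowledge, the number of heads that a recursive subgoal model needs has not been determined before.

\subsection{Topology of motion planning}

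Farber \cite{farber} introduced topological complexity and proved the dimension bound that Lemma~\ref{lem:range} adapts. Recio-Mitter's geodesic complexity \cite{recio} requires exactly shortest paths, and therefore uses partitions in place of open covers. Efficient topological complexity \cite{blaszczyk} constrains the average path length. Route complexity is a uniformly approximate variant of these notions, chosen because it gives the exact threshold in Theorem~\ref{thm:loss}.

It can greatly exceed $\TC$, as an example of Recio-Mitter shows. For each $n\ge3$, he constructs a metric on the $n$-sphere with an embedded $(n-1)$-torus that contains all shortest paths between its points \cite[proof of Theorem 1.11]{recio}. By compactness, $\delta$-routes between these points stay in a tubular neighborhood for small $\delta$, and so project to the torus. Hence $\kappa\ge n$, although spheres have $\TC\le3$.

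In control theory, topology obstructs continuous global stabilization \cite{bhat}, and hybrid controllers respond by adding logic variables \cite{sanfelice}. Our construction adds no variables. The hesitation in Theorem~\ref{thm:arm}(2) is a quantitative form of Buridan's principle \cite{lamport} for systems with several branches.

\subsection{Branching in continuous computation}

Bounding the branches of an algorithm by a covering invariant goes back to Smale \cite{smale}, and our depth lower bound follows that pattern. The closest precedent for the upper bound is the theorem of Krieg, Novak and Ullrich \cite{krieg}. They recover a vector in $\R^m$ to any precision from $\lceil\log_2m\rceil+1$ adaptive continuous measurements, by bisection over the colors of a cover. Their algorithm retains its earlier answers and changes its measurement at each step. Theorem~\ref{thm:depth} obtains logarithmic depth by iterating one memoryless model whose every output is a near-optimal waypoint. It is also sharp up to an additive constant in each environment satisfying Assumption~\ref{ass:reg}.

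The construction draws on three classical ideas: storing symbols in the fine digits of a real state \cite{moore}, shift registers \cite{debruijn}, and recovery from arbitrary initial states \cite{dijkstra}.

\section{Conclusion}

We asked how many continuous heads an anticipation model needs. On a closed Riemannian state space, a uniformly small RLA loss needs exactly $\kappa$ heads. Near-optimal behavior needs at most two, and with $k\ge2$ heads the required recursion depth is $\log_k\kappa+O(1)$. The saving comes from using nearly unchanged subgoals as working memory.

Three questions remain open. We have not determined the best additive constant in \eqref{eq:law}, or the exact excess cost below the depth threshold. We also do not know whether a practical training objective can reward the useful degenerate subgoals while rejecting those that merely stall.

\begin{thebibliography}{99}

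\bibitem{bao}
E.~Bao, X.~Lei, J.~Chen, X.~Zhang, and D.~Wang.
\newblock NFTR: From provable mode-averaging to geodesic subgoal selection in offline goal-conditioned RL.
\newblock arXiv:2607.07855, 2026.

\bibitem{bhat}
S.~P. Bhat and D.~S. Bernstein.
\newblock A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon.
\newblock \emph{Systems \& Control Letters}, 39:63--70, 2000.

\bibitem{blaszczyk}
Z.~B{\l}aszczyk and J.~G. Carrasquel-Vera.
\newblock Topological complexity and efficiency of motion planning algorithms.
\newblock \emph{Revista Matem\'atica Iberoamericana}, 34, 2018.

\bibitem{debruijn}
N.~G. de~Bruijn.
\newblock A combinatorial problem.
\newblock \emph{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen}, 49:758--764, 1946.

\bibitem{dijkstra}
E.~W. Dijkstra.
\newblock Self-stabilizing systems in spite of distributed control.
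\newblock \emph{Communications of the ACM}, 17:643--644, 1974.

\bibitem{docarmo}
M.~P. do~Carmo.
\newblock \emph{Riemannian Geometry}.
\newblock Birkh\"auser, 1992.

\bibitem{farber}
M.~Farber.
\newblock Topological complexity of motion planning.
\newblock \emph{Discrete \& Computational Geometry}, 29:211--221, 2003.

\bibitem{guzman}
A.~Guzm\'an-Rivera, D.~Batra, and P.~Kohli.
\newblock Multiple choice learning: Learning to produce multiple structured outputs.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~25, 2012.

\bibitem{jurgenson}
T.~Jurgenson, O.~Avner, E.~Groshev, and A.~Tamar.
\newblock Sub-goal trees: A framework for goal-based reinforcement learning.
\newblock In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020.

\bibitem{kasaura}
K.~Kasaura.
\newblock Generation of geodesics with actor-critic reinforcement learning to predict midpoints.
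\newblock arXiv:2407.01991, 2024.

\bibitem{ke}
K.~Ke, S.~He, C.~Xu, Y.~Luo, X.~Lan, and C.~Yu.
\newblock Adaptive coarse-to-fine subgoal refinement for long-horizon offline goal-conditioned reinforcement learning.
\newblock arXiv:2605.28127, 2026.

\bibitem{krieg}
D.~Krieg, E.~Novak, and M.~Ullrich.
\newblock How many continuous measurements are needed to learn a vector?
\newblock arXiv:2412.06468, 2024.

\bibitem{lamport}
L.~Lamport.
\newblock Buridan's principle.
\newblock \emph{Foundations of Physics}, 42:1056--1066, 2012.

\bibitem{moore}
C.~Moore.
\newblock Unpredictability and undecidability in dynamical systems.
\newblock \emph{Physical Review Letters}, 64:2354--2357, 1990.

\bibitem{recio}
D.~Recio-Mitter.
\newblock Geodesic complexity of motion planning.
\newblock \emph{Journal of Applied and Computational Topology}, 5, 2021. arXiv:2002.07693.

\bibitem{sanfelice}
R.~G. Sanfelice, M.~J. Messina, S.~E. Tuna, and A.~R. Teel.
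\newblock Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points.
\newblock In \emph{Proceedings of the American Control Conference}, 2006.

\bibitem{smale}
S.~Smale.
\newblock On the topology of algorithms, I.
\newblock \emph{Journal of Complexity}, 3:81--89, 1987.

\bibitem{yu}
Y.~Yu.
\newblock Reinforcement learning with anticipation: A hierarchical approach for long-horizon tasks.
\newblock arXiv preprint, September 2025.

\end{thebibliography}

\end{document}
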